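\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\Hash}{\mathsf{H}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cp}{cp}

\title{ASH: Near-Optimal Share Size for\\ Two-Server Aggregation of Bounded-Norm Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

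\begin{document}
\maketitle

\begin{abstract}
In two-server aggregation, $n$ clients secret-share integer vectors and the servers compute their exact sum. Standard protocols either use a modulus that can hold the sum, at a cost of $\log n$ extra bits per coordinate, or have the servers communicate about every coordinate of every client. We determine the tradeoff between these costs for information-theoretic protocols in which each client sends one message to each server. For $d$-dimensional vectors of squared Euclidean norm at most $B$, and servers that exchange $C$ bits in total, the optimal message length is
\[
\tfrac d2\log(1+nB/C)\ \pm\ O(d\log\lambda).
\]
Here the security error is $2^{-\kappa}\le 1/(16n)$, $\lambda=\kappa+\lceil\log(2ndB)\rceil$, and $(n+d)\poly(\lambda)\le C\le nd$. Thus, when the servers communicate little, the price of having $n$ clients is $\frac12\log n$ bits per coordinate.

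The lower bound holds for every statistically hiding secret sharing scheme, linear or not. The matching protocol, {\bf A}ggregation by {\bf S}igned {\bf H}alving (ASH), enforces the exact norm bound against malicious clients. It uses oblivious transfer between the servers, and it is statistically zero-knowledge against a semi-honest server and differentially zero-knowledge against a malicious one. Oblivious transfer can be removed if the servers are semi-honest and at most a tenth of the clients are corrupted.
\end{abstract}

\section{Introduction}

Much of federated statistics and learning comes down to adding vectors that are held by many clients. In the Prio architecture~\cite{CB17}, each client splits its vector into two shares, one for each of two non-colluding servers, and proves that the vector is well formed. For gradients, the natural condition is a bound $\|x\|_2^2\le B$ on a vector $x\in\Z^d$. The PINE protocol of Rothblum, Omri, Chen and Talwar~\cite{ROCT24} verifies this condition exactly, with a proof that is much shorter than the shares. What remains of the client's communication is the shares themselves.

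These shares are much longer than the data. Suppose that $B\ge d$, and put $b=\frac12\log(B/d)$. A valid vector can be written down with $b+O(1)$ bits per coordinate. A field that holds the sum of $n$ valid vectors has more than $2n\sqrt B$ elements, so a share takes at least $b+\log n+\frac12\log d$ bits per coordinate. With coarse quantization and many clients, most of the upload is room left for the sum. The same $\log n$ term is a known bottleneck in single-server aggregation~\cite{BSKMG19}. There it cannot be avoided with information-theoretic security: Chen {\em et al.}~\cite{COCB22} show that every client's message must have at least the entropy of the sum.

Two servers have another option, because they can talk to each other. In Prio+~\cite{AGJOP22}, clients send Boolean shares of the same length as the data, and the servers convert them to a large modulus using oblivious transfer (OT). ELSA~\cite{RSWP23} lets the clients supply the correlations for this conversion. In both systems the servers exchange $\Omega(nd)$ bits. There is also an obvious compromise: leave room for the sum of $m$ clients, and convert once per group of $m$. For $b$-bit coordinates this costs $\log m$ extra bits per coordinate and about $nd/m$ conversions.

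The comparison with Prio+ and ELSA in~\cite{ROCT24} thus leaves a basic question. Can a protocol have both short shares and little communication between the servers, and if not, what is the best tradeoff?

\subsection{Our Work}

We answer this question for exact sums with information-theoretic privacy, up to polylogarithmic factors in the servers' communication. The two goals cannot be met together, but the obvious compromise is quadratically worse than the optimum. Each extra bit per coordinate divides the servers' communication by four.

We call the length of a client's message to a server the {\em share size} $U$; it includes any proof. We call the total number of bits that the servers exchange the {\em traffic} $C$; it includes calls to OT. For a statistical security parameter $\kappa$ and a privacy parameter $\eps\in(0,1]$, let $\lambda=\kappa+\lceil\log(2ndB/\eps)\rceil$. The notation $\tilde O$ hides factors of $\poly(\lambda)$.

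\begin{theorem}[Informal version of Theorem~\ref{thm:ash}]\label{thm:intro-upper}
For every $1\le m\le n$ there is a polynomial-time aggregation protocol, using a public random string and ideal OT between the servers, with the following properties.
\begin{enumerate}
\item {\bf Completeness and Soundness:} If the servers follow the protocol, then except with probability $2^{-\kappa}$ they accept every honest client, accept only vectors with $\|x\|_2^2\le B$, and output the exact sum of the accepted vectors.
\item {\bf Zero-Knowledge:} The view of one server, colluding with any number of clients, can be simulated from the sum of the accepted honest inputs. The simulation has statistical error $2^{-\kappa}$ if the server is semi-honest, and is $(\eps,2^{-\kappa})$-close in the sense of differential privacy if it is malicious.
\end{enumerate}
Each client sends one message to each server, and
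\[
U=\tfrac d2\log(1+mB/d)+O(d\log(\lambda/\eps))+\poly(\lambda),\qquad C=\tilde O(n+nd/m).
\]
\end{theorem}

At $m=n$, the traffic for the whole batch is $\tilde O(n+d)$. For large $d$ and constant $\eps$, a share then has $b+\frac12\log n+O(\log\lambda)$ bits per coordinate, which for large $n$ is fewer than it takes to write down the sum. In Section~\ref{sec:noOT} we remove OT for semi-honest servers when at most $n/10$ clients are corrupted.

\begin{theorem}[Informal version of Theorem~\ref{thm:lower}]\label{thm:intro-lower}
Suppose that each client sends one message to each server, and that each message alone hides the input up to statistical distance $1/(8n)$. If the servers recover the exact sum with probability $3/4$ using traffic $1\le C\le nd$, then each message has length at least $\frac d2\log(1+nB/C)-O(d)$.
\end{theorem}

The sharing scheme in this theorem is arbitrary. The servers may use any number of rounds and any correlated randomness, and their protocol need not be private at all. For $B\ge d$, shares of $b+O(1)$ bits per coordinate force $C=\Omega(nd)$, so the linear traffic of Prio+ is inherent. The bound extends to the differentially secret shares of~\cite{Tal22,ROCT24}, with $C+\eps n$ in place of $C$. Together, the two theorems give our main result.

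\begin{corollary}\label{cor:main}
There is a constant $c$ such that the following holds, with $\lambda=\kappa+\lceil\log(2ndB)\rceil$. Let $\kappa\ge\log n+4$ and $(n+d)\lambda^c\le C\le nd$. Among all $2^{-\kappa}$-secure one-shot protocols with traffic at most $C$ (Definitions~\ref{def:protocol} and~\ref{def:security}), the least share size is
\[
\tfrac d2\log(1+nB/C)\ \pm\ O(d\log\lambda).
\]
\end{corollary}

\begin{table}[t]
\centering
\begin{tabular}{|l||c|c|c|}
\hline
 & bits per coordinate & traffic & uses OT\\
\hline\hline
PINE~\cite{ROCT24} & $\ge b+\log n+\frac12\log d$ & $\tilde O(n\sqrt d+d)$ & no\\
\hline
Prio+~\cite{AGJOP22} ($b$-bit coordinates) & $b$ & $\Omega(nd)$ & yes\\
\hline
ASH, $m=n$ & $b+\frac12\log n+O(\log\lambda)$ & $\tilde O(n+d)$ & yes\\
\hline
ASH, general $m$ & $b+\frac12\log m+O(\log\lambda)$ & $\tilde O(n+nd/m)$ & yes\\
\hline
Lower bound & $b+\frac12\log m-O(1)$ & $nd/m$ & allowed\\
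\hline
\end{tabular}
\caption{Share size and traffic for exact aggregation. Parameters: $B=4^bd\ge d$, constant $\eps$, and $d\ge\poly(\lambda)$. Against a malicious server, PINE gives statistical ZK (using Fiat--Shamir) and ASH gives differential ZK.}
\end{table}

\medskip\noindent{\bf ASH: Overview.}
Consider $n$ bits $x_j$ that are shared modulo $q$. Their sum $S$ may be as large as $n$. However, a sum $D=\sum_j\sigma_jx_j$ with random signs has magnitude about $\sqrt n$, so it does not wrap around when $q=\tilde O(\sqrt n)$. Now $S=D+2S'$, where $S'$ is the sum over the half of the clients that received a minus sign. Recursing on that half writes $S$ as an integer combination of logarithmically many signed sums. The servers compute shares of the signed sums locally. A small secure computation lifts them to the integers and combines them. PINE uses random signs across coordinates to detect wraparound; here, random signs across clients are used to avoid it.

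Three further steps turn this into Theorem~\ref{thm:intro-upper}. First, the norm of a vector may be concentrated on a few coordinates, and those coordinates still wrap around. We repair them using a short linear sketch. Second, the modulus is now too small for PINE's norm proof, which needs a field of size $\Omega(B)$. We give a one-message proof that works on the bits of the shares, and that certifies the norm and the sketch together. Third, lifting is not linear, so a malicious server can learn about the inputs by shifting its shares. We confine this leakage to the decision whether to abort, and protect that decision with a noisy threshold.

\medskip\noindent{\bf The lower bound: Overview.}
A sharing scheme assigns to each input $x$ a matrix $P_x$, the normalized joint distribution of the two shares. Perfect secrecy implies that $\|P_x\|\le1$. For a random input $X$, consider $M_\theta=\E[e^{\ii\langle\theta,X\rangle}P_X]$. A protocol with traffic $C$ forces $\|M_\theta\|^2$ to be at least about $2^{-C/n}$ for {\em every} frequency $\theta$. On the other hand, the average over $\theta$ of $\tr(M_\theta M_\theta^*)^t$ is at most $2^U$ times the probability that two independent sums of $t$ inputs are equal. We compare the two estimates at $t\approx nd/C$. The factor $\frac12$ has the same origin in both theorems: a random walk of $t$ steps travels a distance of about $\sqrt t$.

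\medskip\noindent{\bf Scope.}
Our results are asymptotic. The $\poly(\lambda)$ factors are large, and we make no claim about concrete performance. The lower bound concerns exact sums, and does not cover messages that are only computationally hiding. We do not know whether the share size of ASH can be achieved with unconditional statistical ZK against a malicious server.

\medskip\noindent{\bf Further related work.}
Whisper~\cite{RZCP24} reduces the traffic spent on checking proofs, at the cost of longer uploads. PREAMBLE~\cite{AFKRT25} compresses shares of block-sparse vectors using distributed point functions. Heli~\cite{LCDW26} and TAPAS~\cite{KP26} move most of the work to one server using homomorphic encryption techniques. The last three rely on computational hiding, and so lie outside our model. Boyle {\em et al.}~\cite{BGILT18} use communication complexity to limit information-theoretic homomorphic secret sharing. We are not aware of an earlier tradeoff between share size and traffic for integer addition.

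Several of our tools are standard. The rectangle argument in the lower bound is the spectral form of the discrepancy method for direct products~\cite{Sha03,LSS08}. Recovering a number from residues at geometrically spaced scales is reminiscent of phase estimation~\cite{Kit95}. The sketch is expander-based sparse recovery (see~\cite{BGIKS08}), and our placement of exceptional coordinates follows expander-based batch codes~\cite{IKOS04}. The polynomial identity test is that of~\cite{AW09,CB17,BBCGI19}. The noisy threshold is in the spirit of propose-test-release~\cite{DL09}, and differential ZK is due to Talwar~\cite{Tal22}.

\section{Model, Definitions and Preliminaries}\label{sec:model}

Logarithms are to base two. We write $\|\cdot\|$ for the Euclidean norm of a vector and for the operator norm of a matrix. The parameters $n,d,B,\kappa$ are positive integers. Unless we say otherwise, the set of valid inputs is $\X=\{x\in\Z^d:\|x\|^2\le B\}$. Random variables $P,Q$ are {\em $(\eps,\delta)$-close} if $\Pr[P\in E]\le e^\eps\Pr[Q\in E]+\delta$ for every event $E$, and likewise with $P$ and $Q$ exchanged.

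\subsection{One-Shot Aggregation Protocols}

\begin{definition}[One-shot protocol]\label{def:protocol}
There are $n$ clients, two servers $\V_0,\V_1$, and a public random string $\omega$. Client $j$ uses its input $x_j\in\X$, the string $\omega$ and its own independent coins to compute one message for each server. Messages to a given server have a fixed length and travel over secure channels. The share size $U$ is the larger of the two lengths. The servers then interact, and may call an ideal $1$-out-of-$2$ bit OT. The traffic $C$ is the worst-case number of bits that they exchange, where an OT call counts as two bits.
\end{definition}

The adversary is computationally unbounded. Before $\omega$ is drawn, it corrupts a set of clients and at most one server. Corrupted clients may always behave arbitrarily. The servers decide on a set $J$ of accepted clients.

\begin{definition}[Security]\label{def:security}
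A protocol is {\em $\rho$-secure} if it has the following two properties.
\begin{itemize}
\item {\bf Completeness and Soundness.} Suppose that both servers follow the protocol. Except with probability $\rho$, the set $J$ contains all honest clients and the servers output $\sum_{j\in J}x_j$. For a corrupted $j\in J$, the vector $x_j$ must be an element of $\X$ that is determined by $\omega$ and that client's messages.
\item {\bf Statistical Zero-Knowledge.} If the corrupted server follows the protocol, the adversary's view can be simulated to statistical distance $\rho$ given the sum of the honest inputs.
\end{itemize}
It is {\em $(\eps,\delta)$-differentially ZK against a malicious server} if for every adversary there is a simulator as follows. The simulator names one set of honest clients and is told the sum of their inputs. Its output and the named set are jointly $(\eps,\delta)$-close to the adversary's view and the set of honest clients accepted by the honest server (empty if the run ends before $J$ is fixed).
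\end{definition}

As in Prio, a malicious server can cause honest clients to be rejected, and can corrupt the output. The honest server sees $J$, and can refuse to continue if $J$ is too small. The lower bound needs only the following weak form of privacy.

\begin{definition}[Hiding]
A protocol is {\em $(\eps,\delta)$-hiding} if, for every client, every server and every $x\in\X$, the pair consisting of $\omega$ and the client's message to that server on input $x$ is $(\eps,\delta)$-close to the same pair on input $0$.
\end{definition}

\begin{remark}\label{rem:hiding}
For $n\ge2$, a $\rho$-secure protocol is $(0,2\rho)$-hiding. Indeed, the inputs $(x,-x,0,\dots,0)$, in any order, have the same sum as $(0,\dots,0)$.
\end{remark}

\subsection{Secure Two-Party Computation}

\begin{theorem}[\cite{Kil88,IPS08}]\label{thm:2pc}
A randomized two-party functionality given by a Boolean circuit of size $S$ and depth $D$ can be evaluated from ideal OT with statistical error $2^{-\kappa}$, using $S\cdot\poly(\kappa,D,\log S)$ bits of communication and OT calls. The protocol is secure against a semi-honest party, secure with abort against a malicious party, and remains secure under composition.
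\end{theorem}

We analyze ASH with ideal calls to such functionalities. All of them have depth $\poly(\lambda)$.

\section{Aggregation with Short Shares}\label{sec:ash}

Section~\ref{sec:halving} reduces the sum to signed sums of small norm. Section~\ref{sec:hash} gives a short linear hash from which vectors of small norm can be decoded. Section~\ref{sec:verify} lets a client give the servers verified shares of the hash of a valid vector. Section~\ref{sec:together} combines these parts.

\medskip\noindent{\bf Padding.}
Every power of two is a sum of at most two squares, and $0\le B-\|x\|^2<2^\lambda$. So a client can append $2\lambda$ coordinates to its vector to make $\|x\|^2=B$ exactly. Let $v=\lambda^3$, and append zeros until the dimension is $Nv$ for an integer $N\ge200$. This adds $O(\lambda^3)$ coordinates. In this section $d=Nv$ denotes the padded dimension, except in the statement of Theorem~\ref{thm:ash}. We keep $\lambda$ unchanged. The padding is deleted from the sum before it is revealed.

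\medskip\noindent{\bf Parameters.}
Set
\[
\Lambda=\ln(2^{\kappa+1}nd\lambda),\quad R=\lceil\sqrt{2\Lambda mB}\rceil,\quad K=\lceil\kappa/\eps\rceil,\quad R^*=(2K+2)R,\quad s=\lfloor N/200\rfloor .
\]
Let $q$ be the least power of two that is at least $\max\{2,2R^*/\sqrt s\}$. Since $\Lambda=O(\lambda)$ and $s\ge d/(400\lambda^3)$,
\begin{equation}\label{eq:q}
\log q\le\tfrac12\log(1+mB/d)+O(\log(\lambda/\eps)).
\end{equation}
Let $\F=\F_p$, where $p$ is a prime of bit length $c_0\lambda$ for a large constant $c_0$. We will need $p$ to exceed several quantities, each of which is $2^{O(\lambda)}$ and does not depend on $p$.

\subsection{Signed Halving}\label{sec:halving}

Split the clients into $\lceil n/m\rceil$ groups of size at most $m$. For $J\subseteq[n]$, let $J_g$ be the part of $J$ in group $g$. Draw independent uniform signs $\sigma_{j,\ell}\in\{\pm1\}$ for $j\in[n]$ and $0\le\ell<\lambda$, and define
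\[
c_{j,\ell}=\begin{cases}\sigma_{j,\ell}&\text{if }\sigma_{j,\ell'}=-1\text{ for all }\ell'<\ell,\\0&\text{otherwise,}\end{cases}
\qquad\qquad D_{g,\ell}=\sum_{j\in J_g}c_{j,\ell}\,x_j .
\]

\begin{lemma}\label{lem:halving}
Fix $J$ and vectors $(x_j)_{j\in J}$ with $\|x_j\|^2\le B$ before drawing the signs. Except with probability $2\cdot2^{-\kappa}$,
\[
\sum_{j\in J}x_j=\sum_{g,\ell}2^\ell D_{g,\ell}\qquad\text{and}\qquad\|D_{g,\ell}\|\le R\ \text{ for all }g,\ell.
\]
\end{lemma}

\begin{proof}
Except with probability $n2^{-\lambda}\le2^{-\kappa}$, every client has a plus sign. If the first plus sign of client $j$ is at level $k$, then $\sum_\ell2^\ell c_{j,\ell}=2^k-(2^k-1)=1$. This gives the identity.

Now fix $g$ and $\ell$, and condition on the signs at the lower levels. Coordinate $i$ of $D_{g,\ell}$ is then a sum of some of the numbers $x_{j,i}$, $j\in J_g$, with independent uniform signs. By Hoeffding's inequality, its square exceeds $2\Lambda\sum_{j\in J_g}x_{j,i}^2$ with probability at most $2e^{-\Lambda}$. There are at most $nd\lambda$ triples $(g,\ell,i)$, so none of these events occurs except with probability $2^{-\kappa}$. Summing over $i$ gives $\|D_{g,\ell}\|^2\le2\Lambda mB$.
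\end{proof}

\subsection{Correcting Wraparound}\label{sec:hash}

The public string specifies $\Delta=16(\lceil\log d\rceil+\kappa+1)=O(\lambda)$ independent, uniformly random partitions of $[d]$ into $N$ buckets of size $v$. Let $I_{t,z}$ be bucket $z\in[N]$ of partition $t\in[\Delta]$. For $S\subseteq[d]$, let $\Gamma(S)$ be the set of pairs $(t,z)$ such that $I_{t,z}$ meets $S$. Call the partitions {\em good} if
\[
|\Gamma(S)|\ge\tfrac{15}{16}\Delta|S|\qquad\text{whenever }|S|\le2s.
\]
Let $A$ be the matrix of bucket sums, $(Ax)_{t,z}=\sum_{i\in I_{t,z}}x_i$. Our hash is the homomorphism
\[
\Hash:\Z^d\to\G=\Z_q^d\times\F^{\Delta N},\qquad \Hash(x)=(x\bmod q,\ Ax\bmod p).
\]
Every $x\in\Z^d$ can be written uniquely as $x=y+qw$ with integer vectors $y\in[-q/2,q/2)^d$ and $w$. If $w_i\neq0$, then $|x_i|\ge q/2$. By the choice of $q$,
\begin{equation}\label{eq:sparse}
\|x\|\le R^*\quad\Longrightarrow\quad w\text{ has at most }4(R^*)^2/q^2\le s\text{ nonzero entries.}
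\end{equation}

\begin{lemma}\label{lem:hash}
The partitions are good except with probability $2^{-\kappa}$. If they are good, then $\Hash$ is injective on $\{x:\|x\|\le R^*\}$. Moreover, there is a circuit $\Dec$ of size $\tilde O(d)$ and depth $\poly(\lambda)$ that maps $\Hash(x)$ to $x$ for every such $x$, and maps every other element of $\G$ to $\bot$.
\end{lemma}

\begin{proof}
Fix $S$ of size $k\le2s$, and reveal the buckets of its elements one at a time. At each of the $\Delta k$ steps, the conditional probability of repeating a bucket is at most $k/N\le1/100$. So the probability of at least $r=\lceil\Delta k/16\rceil$ repeats is at most $\binom{\Delta k}{r}100^{-r}\le(16e/100)^r\le2^{-\Delta k/16}$. A union bound gives failure probability at most $\sum_{k\ge1}d^k2^{-\Delta k/16}\le2^{-\kappa}$.

We next recover from $Aw$ any $w\in\F^d$ whose support $S$ has size at most $s$. Let $\hat w_i$ be the value that $Aw$ takes on more than half of the buckets containing $i$, or $0$ if there is no such value. Let $T=\{i:\hat w_i\ne w_i\}$. If $S$ is empty then so is $T$. Otherwise, choose $T'\subseteq T$ of size $\min\{|T|,|S|\}$ and put $W=S\cup T'$. Count the pairs consisting of an element of $W$ and a bucket that it shares with another element of $W$. Each $i\in T'$ shares at least $\Delta/2$ buckets with $S\setminus\{i\}$. A bucket with $k\ge2$ elements of $W$ contributes $k\le2(k-1)$ pairs. Hence
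\[
\Delta|T'|/2\ \le\ 2(\Delta|W|-|\Gamma(W)|)\ \le\ \Delta|W|/8\ \le\ \Delta|S|/4 .
\]
It follows that $|T|\le|S|/2$. Repeating the step on $A(w-\hat w)$ recovers $w$ in $\lfloor\log s\rfloor+1$ rounds. Each round is a circuit of size $\tilde O(d)$ and depth $\poly(\lambda)$, wired according to the public partitions.

On input $\Hash(x)$, the circuit $\Dec$ reads $y$ from the first component and computes $Aw=q^{-1}(Ax-Ay)$ in $\F$. It runs the procedure above, lifts $w$ to integers in $(-p/2,p/2)$, and forms $y+qw$. By~\eqref{eq:sparse} and $p>2R^*$, the result is $x$ whenever $\|x\|\le R^*$. Finally, $\Dec$ outputs $\bot$ unless the result has norm at most $R^*$ and hashes to the input.
\end{proof}

\subsection{Verifying the Norm and the Hash}\label{sec:verify}

\paragraph{Protocol overview.}
The client shares $y$ modulo $q$, and shares the sparse vector $w$ as a short table. Every pair of shares, honest or not, defines an integer vector with entries far smaller than $p$. Each entry is a low-degree polynomial in a few bits held by $\V_0$ and a few bits held by $\V_1$. The client can therefore certify sums over buckets with a polynomial identity test over $\F$. The certified sums give both the norm and the second component of $\Hash(x)$.

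\paragraph{The encoding.}
The table has one slot $(\mathrm{idx}_{t,z},\mathrm{val}_{t,z})$ for each bucket. The index has $\lceil\log(d+1)\rceil$ bits, and the value is a $(\lambda+1)$-bit integer in two's complement. Server $\V_\beta$ holds a vector $a^\beta\in\{0,\dots,q-1\}^d$ and an XOR share of the table. These shares define
\begin{equation}\label{eq:encode}
x_i=\big((a_i^0+a_i^1)\bmod q\big)-\frac q2+q\sum_{(t,z):\,i\in I_{t,z}}\mathrm{val}_{t,z}\cdot\mathbf 1[\mathrm{idx}_{t,z}=i].
\end{equation}
Whatever the shares are, $|x_i|\le q(1+\Delta2^\lambda)$. Thus both $\|x\|^2$ and $B$ are less than $p$.

An honest client with $x=y+qw$ chooses $a^0,a^1$ uniformly subject to $a_i^0+a_i^1\equiv y_i+q/2\pmod q$. If the partitions are good, then by~\eqref{eq:sparse} and Hall's theorem it can assign to each $i$ with $w_i\neq0$ a distinct bucket containing $i$. It writes $(i,w_i)$ in that bucket's slot and zeros in all other slots. Then~\eqref{eq:encode} returns its vector. If no assignment exists, it uses the all-zero table.

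\paragraph{The polynomials.}
Let $u_i^\beta\in\{0,1\}^k$, where $k=O(\lambda^2)$, consist of the bits of $a_i^\beta$ and $\V_\beta$'s shares of the $\Delta$ slots whose buckets contain $i$. In $u_i^0$, each index share is XORed with $i$. There is a single integer polynomial $G$, of degree $O(\lambda)$ and circuit size $\poly(\lambda)$, such that~\eqref{eq:encode} reads $x_i=G(u_i^0,u_i^1)$ for all $i$. To build it, write $\alpha\oplus\alpha'=\alpha+\alpha'-2\alpha\alpha'$. A slot value then has degree two, and the index test is a product of $O(\lambda)$ factors $1-(\alpha\oplus\alpha')$. The residue $(a_i^0+a_i^1)\bmod q$ is $a_i^0+a_i^1$ minus $q$ times the final carry. The carry is updated by $\gamma\mapsto\alpha\alpha'+(\alpha\oplus\alpha')\gamma$, so it has degree at most $2\log q$.

For $L^0,L^1\in(\F^k)^v$, define
\[
F(L^0,L^1)=\sum_{e=1}^vG(L^0_e,L^1_e),\qquad F'(L^0,L^1)=\sum_{e=1}^vG(L^0_e,L^1_e)^2 .
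\]
The protocol is in Figure~\ref{fig:verify}. Missing or malformed messages are replaced by zeros.

\begin{figure}[t]
\fbox{\begin{minipage}{0.97\textwidth}\small
\underline{\bf Share-and-Verify Protocol}

\medskip
{\bf Client's input:} $x\in\Z^d$ with $\|x\|^2=B$. \qquad {\bf Secret-shared output:} $h^0+h^1=\Hash(x)$.
\begin{enumerate}
\item The client sends $\V_\beta$ the vector $a^\beta$, its share of the table, and an independent uniform mask in $(\F^k)^v$ for each $t\in[\Delta]$.

Let $L_t^\beta(Z)$ be the vector of polynomials of degree at most $N$ that equals the $t$-th mask at $0$, and equals $(u_i^\beta)_{i\in I_{t,z}}$ at each $z\in[N]$. Server $\V_\beta$ can compute $L_t^\beta$ alone. Let
\[
P_t=F(L_t^0,L_t^1)\quad(t\in[\Delta]),\qquad P_0=F'(L_1^0,L_1^1).
\]
In the same messages, the client sends additive shares $P_t^0,P_t^1$ of each of $P_0,\dots,P_\Delta$, as polynomials of degree at most $2N\deg G$. Write $\hat P_t=P_t^0+P_t^1$.
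\item After all clients' messages have reached both servers, $\V_0$ draws one uniform $r\in\F\setminus[N]$ for all clients, and sends it to $\V_1$. Server $\V_1$ aborts if $r\in[N]$.
\item Each $\V_\beta$ sends the other server all values $L_t^\beta(r)$ and $P_t^\beta(r)$, and the sum $\sum_{z\in[N]}P_0^\beta(z)$. They accept the client if
\[
\hat P_t(r)=F(L_t^0(r),L_t^1(r))\ \ (t\in[\Delta]),\qquad \hat P_0(r)=F'(L_1^0(r),L_1^1(r)),\qquad\sum_{z\in[N]}\hat P_0(z)=B.
\]
\item $\V_\beta$ outputs $h^\beta=\big(a^\beta-\beta\frac q2\mathbf 1,\ (P_t^\beta(z))_{t\in[\Delta],z\in[N]}\big)\in\G$.
\end{enumerate}
\end{minipage}}
\caption{Share-and-Verify Protocol}\label{fig:verify}
\end{figure}

\begin{lemma}\label{lem:verify}
If the partitions are good, the protocol of Figure~\ref{fig:verify} satisfies:
\begin{enumerate}
\item {\bf Completeness:} Honest servers accept an honest client, and $h^0+h^1=\Hash(x)$.
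\item {\bf Soundness:} Fix any client messages and define $x$ by~\eqref{eq:encode}. Except with probability $2^{-\lambda}$, if honest servers accept, then $\|x\|^2=B$ and $h^0+h^1=\Hash(x)$.
\item {\bf Zero-Knowledge:} For an honest client, the view of one malicious server and the verdict of the other server can be perfectly simulated without $x$.
\end{enumerate}
Each client message has $d\log q+O(d)+O(\lambda^7)$ bits, and the servers exchange $O(\lambda^7)$ bits per client.
\end{lemma}

\begin{proof}
By construction, $P_t(z)=(Ax)_{t,z}$ for $t\in[\Delta]$ and $z\in[N]$, and $\sum_{z\in[N]}P_0(z)=\|x\|^2$ in $\F$. Also $a^0+a^1-\frac q2\mathbf 1\equiv x\pmod q$. This proves completeness.

For soundness, define $P_t$ from the shares and masks that were actually sent. If $\hat P_t\ne P_t$ for some $t$, the corresponding test passes with probability at most $2N\deg G/(p-N)\le2^{-\lambda}$. Otherwise $h^0+h^1=\Hash(x)$, and the last test gives $\|x\|^2\equiv B\pmod p$. Both sides lie in $[0,p)$, so they are equal.

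For zero-knowledge, let $\V_\beta$ be corrupted. Its message from the client is uniform, and is independent of the other server's masks. The challenge $r$ is fixed before the other server reveals anything about those masks. Since $r\notin[N]$, the mask enters $L_t^{1-\beta}(r)$ with a nonzero Lagrange coefficient. So the values $L_t^{1-\beta}(r)$ are uniform and independent of the view so far. The remaining values sent by $\V_{1-\beta}$ are determined by these, by the values that $\V_\beta$ is supposed to send, and by the equations in Step 3, all of which hold for an honest client. The simulator samples accordingly. It computes the verdict from these values and the values that $\V_\beta$ really sends. Honest clients use independent coins, so the simulation is also perfect for all of them jointly.

The table has $O(\Delta N\lambda)=O(d)$ bits. The polynomials take $O(\Delta\cdot N\lambda\cdot\lambda)=O(d)$ bits. The masks, and the messages in Step 3, take $O(\Delta vk\lambda)=O(\lambda^7)$ bits.
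\end{proof}

\subsection{Putting it Together: The ASH Protocol}\label{sec:together}

\begin{figure}[t]
\fbox{\begin{minipage}{0.97\textwidth}\small
\underline{\bf ASH Protocol}
\begin{enumerate}
\item Each client pads its vector and runs the protocol of Figure~\ref{fig:verify}. Let $J$ be the set of accepted clients, and let $h_j^\beta$ be the output of $\V_\beta$ for client $j$.
\item After $J$ is fixed, the servers toss the signs $\sigma_{j,\ell}$ using Theorem~\ref{thm:2pc}. Each $\V_\beta$ computes $Y^\beta_{g,\ell}=\sum_{j\in J_g}c_{j,\ell}\,h_j^\beta$ for all $g,\ell$.
\item The servers use Theorem~\ref{thm:2pc} to evaluate the following function of $Y_{g,\ell}=Y^0_{g,\ell}+Y^1_{g,\ell}$.
\begin{enumerate}
\item Draw a secret threshold $\Theta\in\{1,\dots,2K+1\}$ with $\Pr[\Theta=i]\propto e^{-\eps|i-K-1|}$.
\item If some $\Dec(Y_{g,\ell})$ is $\bot$ or has norm greater than $\Theta R$, output $\bot$.
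\item Otherwise output $\sum_{g,\ell}2^\ell\,\Dec(Y_{g,\ell})$, with the padding coordinates deleted.
\end{enumerate}
\end{enumerate}
\end{minipage}}
\caption{ASH Protocol}\label{fig:ash}
\end{figure}

\begin{theorem}\label{thm:ash}
Let $1\le m\le n$ and $\eps\in(0,1]$. The protocol of Figure~\ref{fig:ash}, run with security parameter $\kappa+O(1)$, is a polynomial-time one-shot protocol for $\X\subseteq\Z^d$. It is $2^{-\kappa}$-secure, and it is $(\eps,2^{-\kappa})$-differentially ZK against a malicious server. Its traffic is $\tilde O(n+nd/m)$, and its share size is at most
\[
\tfrac d2\log(1+mB/d)+O(d\log(\lambda/\eps))+O(\lambda^7).
\]
\end{theorem}

\begin{proof}
It suffices to bound every error by $O(2^{-\kappa})$. We may therefore assume that the partitions are good, and treat Steps 2 and 3 as ideal. We also treat $\Theta$ as exact. Its distribution function has a closed form, so a circuit of size $\poly(\lambda)$ samples it to within distance $2^{-\kappa}$ by binary search.

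\medskip\noindent{\bf Costs.}
The share size follows from Lemma~\ref{lem:verify} and~\eqref{eq:q}; the padding contributes $O(\lambda^4)$ bits. Steps 1 and 2 have traffic $\tilde O(n)$. The circuit in Step 3 is dominated by $\lambda\lceil n/m\rceil$ copies of $\Dec$. In terms of the unpadded dimension, its size is $\tilde O(n+nd/m)$.

\medskip\noindent{\bf Completeness and soundness.}
By Lemma~\ref{lem:verify}, all honest clients are accepted. Except with probability $n2^{-\lambda}$, every $j\in J$ has $\|x_j\|^2=B$ and $h_j^0+h_j^1=\Hash(x_j)$, so that $Y_{g,\ell}=\Hash(D_{g,\ell})$. The signs are drawn after $J$ and these vectors are fixed, so Lemma~\ref{lem:halving} applies. Since $\Theta\ge1$, Step 3 decodes every $D_{g,\ell}$ and outputs the sum. Deleting the padding from a vector of squared norm $B$ leaves an element of $\X$.

\medskip\noindent{\bf The simulation.}
Let $\V_\beta$ be corrupted. The simulator produces Step 1 using Lemma~\ref{lem:verify}, playing the honest server towards the corrupted clients. It obtains the honest server's set $J$. Let $J^{\rm h}$ and $J^{\rm c}$ be its honest and corrupted parts. The simulator names $J^{\rm h}$ and learns the sum $S^{\rm h}$ of the unpadded inputs in that set. It draws the signs, and receives the adversary's inputs $Y^\beta_{g,\ell}$ to Step 3. Up to this point the simulation is perfect. The simulator knows all the terms in
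\[
E_{g,\ell}=Y^\beta_{g,\ell}-\sum_{j\in J^{\rm h}_g}c_{j,\ell}\,h_j^\beta+\sum_{j\in J^{\rm c}_g}c_{j,\ell}\,h_j^{1-\beta},
\]
where $h_j^\beta$ is the share prescribed by the protocol. It evaluates Step 3 on $(E_{g,\ell})$ in place of $(Y_{g,\ell})$. If the result is not $\bot$, it adds $S^{\rm h}$. It gives the outcome to the adversary.

In the real execution, $h_j^{1-\beta}=\Hash(x_j)-h_j^\beta$ for honest $j$. Therefore
\[
Y_{g,\ell}=\Hash(D^{\rm h}_{g,\ell})+E_{g,\ell},
\]
where $D^{\rm h}_{g,\ell}$ are the signed sums over $J^{\rm h}$. This set is fixed before the signs are drawn. So, except with probability $2\cdot2^{-\kappa}$, the conclusion of Lemma~\ref{lem:halving} holds for $J^{\rm h}$. Fix any execution up to Step 3 for which it does.

\medskip\noindent{\bf Malicious server.}
For $Y\in\G$, let $|Y|=\min\{\|x\|:\Hash(x)=Y\}$, which is $\infty$ if $Y$ has no preimage. Put
\[
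\mu=\max_{g,\ell}\lceil|Y_{g,\ell}|/R\rceil,\qquad\mu'=\max_{g,\ell}\lceil|E_{g,\ell}|/R\rceil .
\]
By Lemma~\ref{lem:hash}, the real outcome is $\bot$ exactly when $\mu>\Theta$, and the simulated outcome is $\bot$ exactly when $\mu'>\Theta$. If both $\mu$ and $\mu'$ exceed $2K+1$, both outcomes are always $\bot$.

Otherwise $|\mu-\mu'|\le1$, because $\|D^{\rm h}_{g,\ell}\|\le R$. We claim that $\Dec(Y_{g,\ell})=D^{\rm h}_{g,\ell}+\Dec(E_{g,\ell})$. If $\mu'\le2K+1$, the right side has norm at most $R^*$ and hashes to $Y_{g,\ell}$, which proves the claim. If $\mu\le2K+1$, the same argument applies to $\Dec(Y_{g,\ell})-D^{\rm h}_{g,\ell}$. By the identity in Lemma~\ref{lem:halving}, there is thus one vector that both experiments output whenever they do not output $\bot$.

It remains to compare the events $\mu>\Theta$ and $\mu'>\Theta$. On the common part of their supports, the probabilities of $\Theta$ and $\Theta+1$ differ by a factor of at most $e^\eps$. Each has one further point, of probability at most $e^{-\eps K}\le2^{-\kappa}$. So $\Theta$ and $\Theta+1$ are $(\eps,2^{-\kappa})$-close, and hence so are the two outcomes. Averaging over the identically distributed earlier part of the execution proves differential ZK.

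\medskip\noindent{\bf Semi-honest server.}
Now $J^{\rm h}$ is the set of all honest clients. By soundness, except with probability $2^{-\kappa}$, each $E_{g,\ell}$ is the hash of the signed sum over $J^{\rm c}$. Applying Lemma~\ref{lem:halving} to $J$ and to $J^{\rm c}$ gives $\mu,\mu'\le1$, except with probability $O(2^{-\kappa})$. Then neither outcome is $\bot$, and the two are equal.
\end{proof}

\section{Removing Oblivious Transfer}\label{sec:noOT}

PINE needs neither OT nor a setup phase between the servers. For semi-honest servers, ASH can also do without them if most clients are honest. As in ELSA~\cite{RSWP23}, the clients supply correlated randomness. Here each OT call affects many clients, so we cannot trust a single client with it. We use a polynomial-based OT combiner~\cite{HIKN08,PW08}.

\begin{proposition}\label{prop:noOT}
Against adversaries that corrupt at most $n/10$ clients, and whose server follows the protocol, there is a $2^{-\kappa}$-secure one-shot protocol that makes no OT calls. Its traffic is $\tilde O(n+nd/m)$, and its share size exceeds that in Theorem~\ref{thm:ash} by $\tilde O(1+d/m)$.
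\end{proposition}

\begin{proof}
For each OT call in ASH, the public string names a committee of $4\tau+1$ seats, where $\tau$ is a large constant multiple of $\lambda$. Each seat goes to an independent uniform client. By Chernoff bounds, except with probability $O(2^{-\kappa})$, no committee has more than $\tau$ corrupted seats, and no client has more than $\tilde O(1+d/m)$ seats. If the second condition fails, the protocol aborts.

For each of its seats, a client draws $\alpha,\alpha',\gamma\in\F$. It gives $(\alpha,\alpha')$ to the OT sender, and $(\gamma,\alpha\gamma+\alpha')$ to the receiver. This lets a receiver holding $z$ learn $fz+f'$ from a sender holding $(f,f')$, as in~\cite{Bea95}: the receiver sends $z-\gamma$, and the sender replies with $f-\alpha$ and $f'-\alpha'+\alpha(z-\gamma)$. At an honest seat, this reveals nothing else to either server. A corrupted seat can at worst leak the inputs used at that seat and change its output.

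To transfer one of the bits $s_0,s_1$ according to a choice bit $\chi$, the sender picks random polynomials $f,f'$ of degrees at most $\tau$ and $2\tau$, with $f(0)=s_1-s_0$ and $f'(0)=s_0$. The receiver picks a random polynomial $z$ of degree at most $\tau$ with $z(0)=\chi$. Through seat $i\in[4\tau+1]$, the receiver obtains $W(i)$, where $W=fz+f'$. Since $\deg W\le2\tau$, it can correct $\tau$ errors and recover $W(0)=s_\chi$.

A corrupted sender sees at most $\tau$ values of $z$ at nonzero points, and these are uniform. For a corrupted receiver, $W$ is uniform subject to $W(0)=s_\chi$, and is independent of the nonconstant coefficients of $f$. The at most $\tau$ leaked values of $f$ are therefore uniform, and they determine the leaked values of $f'$. So every OT call is realized perfectly, and Theorem~\ref{thm:ash} applies.
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

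In this section all parties are honest. We first prove a bound for any finite input set $\X\subseteq\Z^d$ containing $0$. For a distribution $\D$ on $\X$, let
\[
\cp_t(\D)=\Pr[X_1+\dots+X_t=X_1'+\dots+X_t'],
\]
where the $2t$ vectors are independent samples from $\D$.

\subsection{Share Size and Random Walks}

\begin{theorem}\label{thm:general}
Consider an $(\eps,\delta)$-hiding one-shot protocol with $\delta\le1/(8n)$ and traffic $C$. The servers may also hold arbitrary correlated randomness that is independent of the clients' inputs and coins. Suppose that, on independent inputs from $\D$, server $\V_0$ outputs their sum with probability at least $3/4$. Let $u$ be the length of the shorter of a client's two messages. Then for every integer $t\ge1$,
\[
u\ \ge\ \log\frac1{\cp_t(\D)}-t\Big(\frac{C+4}{n}+3\eps\Big).
\]
\end{theorem}

\begin{proof}
Replace each OT call by having the sender send both of its bits. This preserves the output and the traffic.

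\paragraph{Trimming the shares.}
For a given $\omega$, let $\mu_{j,x}(a,b)$ be the distribution of client $j$'s two messages on input $x$. Let $\mu^0_{j,x},\mu^1_{j,x}$ be its marginals, and let $\nu_j^\beta=\mu^\beta_{j,0}$. On the support of $\mu_{j,x}$, define
\[
\mu'_{j,x}(a,b)=\mu_{j,x}(a,b)\cdot\min\Big\{1,\frac{e^\eps\nu^0_j(a)}{\mu^0_{j,x}(a)}\Big\}\cdot\min\Big\{1,\frac{e^\eps\nu^1_j(b)}{\mu^1_{j,x}(b)}\Big\},
\]
and set $\mu'_{j,x}=0$ elsewhere. The marginals of $\mu'_{j,x}$ are pointwise at most $e^\eps\nu^0_j$ and $e^\eps\nu_j^1$. The mass removed is at most $\sum_\beta\sum_a\max\{0,\mu^\beta_{j,x}(a)-e^\eps\nu^\beta_j(a)\}$. By hiding, its expectation over $\omega$ is at most $2\delta$.

Give a tuple of inputs and messages the weight
\[
W(\mathbf x,\mathbf a,\mathbf b)=\prod_{j=1}^n\D(x_j)\,\mu'_{j,x_j}(a_j,b_j).
\]
This weight is pointwise at most the true probability, and the expected missing mass is at most $2n\delta\le1/4$. In expectation over $\omega$ and the servers' randomness, tuples with a correct output therefore have weight at least $1/2$, and the other tuples have weight at most $1/4$. Fix $\omega$ and the servers' randomness so that the first weight exceeds the second by at least $1/4$. Let $S=\sum_jx_j$, and let $\hat S$ be the output of $\V_0$. Then for {\em every} $\theta\in[-\pi,\pi]^d$,
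\begin{equation}\label{eq:advantage}
\operatorname{Re}\sum_{\mathbf x,\mathbf a,\mathbf b}W(\mathbf x,\mathbf a,\mathbf b)\,e^{\ii\langle\theta,S-\hat S\rangle}\ \ge\ \frac14 .
\end{equation}

\paragraph{The matrices.}
With rows and columns indexed by the supports of $\nu_j^0$ and $\nu_j^1$, let
\[
P_{j,x}(a,b)=\frac{\mu'_{j,x}(a,b)}{\sqrt{\nu_j^0(a)\,\nu_j^1(b)}},\qquad M_{j,\theta}=\sum_x\D(x)\,e^{\ii\langle\theta,x\rangle}P_{j,x}.
\]
The measure $\mu'_{j,x}$ vanishes outside these rows and columns. For any vectors $f$ and $g$, Cauchy--Schwarz and the bounds on the marginals give
\[
|f^{\mathsf T}P_{j,x}\,g|^2\le\Big(\sum_{a,b}\mu'_{j,x}(a,b)\frac{|f(a)|^2}{\nu^0_j(a)}\Big)\Big(\sum_{a,b}\mu'_{j,x}(a,b)\frac{|g(b)|^2}{\nu^1_j(b)}\Big)\le e^{2\eps}\|f\|^2\|g\|^2 .
\]
Thus $\|P_{j,x}\|\le e^\eps$. Also, $P_{j,x}$ has rank at most $2^u$.

\paragraph{Low traffic makes the norms large at every frequency.}
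The servers' protocol is now deterministic. Its transcripts $\tau$ correspond to at most $2^C$ disjoint rectangles $\mathcal A_\tau\times\mathcal B_\tau$ of pairs $(\mathbf a,\mathbf b)$. Within a rectangle, $\hat S$ is a function $\hat S_\tau(\mathbf a)$. Let $\nu^\beta=\prod_j\nu_j^\beta$, and put
\[
f_\tau(\mathbf a)=\mathbf 1[\mathbf a\in\mathcal A_\tau]\sqrt{\nu^0(\mathbf a)}\,e^{-\ii\langle\theta,\hat S_\tau(\mathbf a)\rangle},\qquad g_\tau(\mathbf b)=\mathbf 1[\mathbf b\in\mathcal B_\tau]\sqrt{\nu^1(\mathbf b)} .
\]
The sum in~\eqref{eq:advantage} equals $\sum_\tau f_\tau^{\mathsf T}(M_{1,\theta}\otimes\dots\otimes M_{n,\theta})\,g_\tau$. Hence
\[
\frac14\ \le\ \prod_j\|M_{j,\theta}\|\cdot\sum_\tau\sqrt{\nu^0(\mathcal A_\tau)\,\nu^1(\mathcal B_\tau)}\ \le\ 2^{C/2}\prod_j\|M_{j,\theta}\| .
\]
The last step is Cauchy--Schwarz, together with the disjointness of the rectangles. By the AM--GM inequality, for every $\theta$,
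\begin{equation}\label{eq:large}
\frac1n\sum_j\|M_{j,\theta}\|^{2t}\ \ge\ 2^{-t(C+4)/n}.
\end{equation}

\paragraph{Short shares make the norms small on average.}
Fix $j$ and omit it from the notation. We have $\|M_\theta\|^{2t}\le\tr(M_\theta M_\theta^*)^t$. Expanding the product,
\[
\tr(M_\theta M_\theta^*)^t=\E_{X_k,X_k'\sim\D}\Big[e^{\ii\langle\theta,\sum_k(X_k-X_k')\rangle}\,\tr\big(P_{X_1}P_{X_1'}^{\mathsf T}\cdots P_{X_t}P_{X_t'}^{\mathsf T}\big)\Big].
\]
The matrix product on the right has rank at most $2^u$ and norm at most $e^{2\eps t}$, so its trace has absolute value at most $2^ue^{2\eps t}$. Averaging over a uniform $\theta\in[-\pi,\pi]^d$ replaces the exponential by the indicator of $\sum_kX_k=\sum_kX_k'$. Therefore
\begin{equation}\label{eq:small}
\E_\theta\|M_{j,\theta}\|^{2t}\ \le\ 2^ue^{2\eps t}\cp_t(\D).
\end{equation}
Average~\eqref{eq:large} over $\theta$, apply~\eqref{eq:small}, and take logarithms, using $2\log e<3$.
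\end{proof}

\subsection{The Euclidean Ball}

\begin{lemma}\label{lem:walk}
There is an absolute constant $c_1$ such that, for all $d$ and $B$, some distribution $\D$ on $\{x\in\Z^d:\|x\|^2\le B\}$ has $\cp_t(\D)\le(c_1d/(tB))^{d/2}$ for every $t\ge1$. If $B\ge d$, one can take $\D$ to be uniform on $\{0,\dots,\lfloor\sqrt{B/d}\rfloor\}^d$.
\end{lemma}

\begin{proof}
Let $\hat\D(\theta)=\E e^{\ii\langle\theta,X\rangle}$, so that $\cp_t(\D)=\E_\theta|\hat\D(\theta)|^{2t}$.

Suppose first that $B\ge d$. Let $Q=\lfloor\sqrt{B/d}\rfloor+1\ge2$. Let $X,X'$ be independent and uniform on $\{0,\dots,Q-1\}$, with characteristic function $\phi$. We use $1-\cos\alpha\ge2\alpha^2/\pi^2$ for $|\alpha|\le\pi$. For a scalar $|\theta|\le2\pi/Q$, this gives
\[
1-|\phi(\theta)|^2=\E[1-\cos\theta(X-X')]\ge\frac{2\theta^2}{\pi^2}\,\E\big[(X-X')^2\,\mathbf 1[|X-X'|\le Q/2]\big]=\Omega(Q^2\theta^2).
\]
For $2\pi/Q<|\theta|\le\pi$, we have $|\phi(\theta)|\le1/(Q|\sin(\theta/2)|)\le\pi/(Q|\theta|)$. The two ranges contribute $O(1/(Q\sqrt t))$ and $O(4^{-t}/Q)$ to $\int|\phi|^{2t}$. The coordinates are independent and $Q\ge\sqrt{B/d}$, so the bound follows.

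Now suppose that $B<d$. Split $[d]$ into $B$ nonempty blocks, each of size at most $2d/B$. Independently in each block, choose a uniform coordinate and set it to a uniform bit. Set all other coordinates to zero. Then $\|X\|^2\le B$. Since $|\cos(\alpha/2)|\le1-\alpha^2/\pi^2$ on $[-\pi,\pi]$,
\[
|\hat\D(\theta)|\le\prod_{\text{blocks }I}\frac1{|I|}\sum_{i\in I}|\cos(\theta_i/2)|\le\exp\Big(-\frac{B\|\theta\|^2}{2\pi^2d}\Big).
\]
A Gaussian integral gives $\cp_t(\D)\le(\pi d/(4tB))^{d/2}$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $0\le\eps\le1$, $\delta\le1/(8n)$ and $1\le C\le nd$. Consider an $(\eps,\delta)$-hiding one-shot protocol with traffic $C$ that outputs the sum of any $n$ inputs from $\X=\{x\in\Z^d:\|x\|^2\le B\}$ with probability at least $3/4$. Then each of a client's two messages has length at least
\[
\frac d2\log\Big(1+\frac{nB}{C+\eps n}\Big)-O(d).
\]
The same holds for $\X=\{0,\dots,2^b-1\}^d$, with $B=d(2^b-1)^2$.
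\end{theorem}

\begin{proof}
Let $\gamma=(C+4)/n+3\eps$ and $t=\lceil d/\gamma\rceil$. Then $t\gamma\le d+\gamma=O(d)$. Theorem~\ref{thm:general} and Lemma~\ref{lem:walk} give
\[
u\ \ge\ \frac d2\log\frac{tB}{c_1d}-t\gamma\ \ge\ \frac d2\log\frac B\gamma-O(d).
\]
We have $\gamma\le5(C+\eps n)/n$. Since also $u\ge0$, and $\log(1+y)\le1+\max\{0,\log y\}$, the bound follows. For the cube, the distribution in Lemma~\ref{lem:walk} is uniform on $\X$.
\end{proof}

\begin{remark}
The bound also covers clients that answer public random challenges, as in the interactive form of PINE: put the challenges in $\omega$, and concatenate the client's messages to each server. Also, it applies to the shorter message however long the other one is. So it is not avoided by taking a hiding protocol and replacing one uniformly random share by a short seed, since the other share keeps its length.
\end{remark}

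\begin{proof}[Proof of Corollary~\ref{cor:main}]
The range of $C$ forces $n,d\ge\lambda^c$. By Remark~\ref{rem:hiding}, a $2^{-\kappa}$-secure protocol is $(0,1/(8n))$-hiding, so Theorem~\ref{thm:lower} gives the lower bound.

For the upper bound, apply Theorem~\ref{thm:ash} with $\eps=1$ and $m=\lceil\lambda^cnd/C\rceil\le n$. For a large enough constant $c$, the traffic is at most $\lambda^{c-1}(n+nd/m)\le2C/\lambda\le C$. Moreover $mB/d\le2\lambda^cnB/C$ and $\lambda^7\le d$. So the share size is at most $\frac d2\log(1+nB/C)+O(d\log\lambda)$.
\end{proof}

\end{document}
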